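# Stopping rules and acceleration when the Jacobian is bounded only on average along rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping rule of Wada and Fujisaki bounds the Jacobian of an unknown equation only through its mean along segments that start at the solution. We ask whether such a bound permits acceleration when the equation is the gradient of a convex $C^2$ function. Suppose that the curvature along these segments has mean at least $\mu$ and $L^p$ norm at most $\kappa\mu$, where $1\le p\le\infty$. For independent zero-mean noise with covariance $\Sigma$, we give an a priori rule that attains the mean square error $\alpha\|x_1-x^*\|^2+\beta$ with
$$O\big(\kappa^{p/(2p-1)}\lceil\log(1/\alpha)\rceil+\mathrm{Tr}\,\Sigma/(\beta\mu^2)\big)$$
measurements. For large $\kappa$, $\alpha\le1/8$, high dimension and Gaussian noise, no procedure with a fixed number of measurements improves this order, even if it is randomized. The original assumption is the case $p=1$, which is the only one that permits no acceleration.

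*Keywords:* Stochastic approximation; Stopping rules; Acceleration; Oracle complexity

## 1. Introduction

Stochastic approximation (Robbins & Monro, 1951) locates the solution $x^*$ of $f(x)=0$ from noisy values of $f$. One of its main uses is minimization, where $f$ is a gradient. The time to stop may be chosen from the observed trajectory (Aolaritei, Lévy, Bach, & Jordan, 2026) or fixed before the run. We consider the second kind of rule.

Wada and Fujisaki (2015) give such a rule under the condition
$$\Big\|I-\frac1\zeta\int_0^1\nabla f(x^*+t(x-x^*))\,dt\Big\|\le1-\eta\quad\text{for all }x. \tag{1}$$
From an initial point $x_1$, it produces an estimate $\hat x$ with
$$\mathsf E\|\hat x-x^*\|^2\le\alpha\|x_1-x^*\|^2+\beta. \tag{2}$$
The number of recursions has a transient term of order $1/(\eta\sqrt\alpha)$ and a noise term of order $\mathrm{Tr}\,\Sigma/(\beta\eta^2\zeta^2)$. Without noise, the constant step size $1/\zeta$ reduces the first term to $O(\eta^{-1}\log(1/\alpha))$.

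For a gradient, (1) says that the *averaged* Hessian has its spectrum in an interval with condition number $\kappa=(2-\eta)/\eta$. If the Hessian itself had this property, momentum would replace the factor $\kappa$ in the transient term by $\sqrt\kappa$ (Nesterov, 1983; Ghadimi & Lan, 2013). Does the averaged bound suffice? If it does not, how much stronger must the average be?

Existing lower bounds do not settle this. Fixed-point iteration cannot be accelerated for general contractions, even with higher derivatives (Jang & Ryu, 2026), but those maps need not come from gradients. The closest results on minimization are those of Guille-Escuret, Ibrahim, Goujaud, and Mitliagkas (2022) and Goujaud, Taylor, and Dieuleveut (2022). The first excludes acceleration under $\langle f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ and $\|f(x)\|\le L\|x-x^*\|$. The second excludes it for convex functions with a quadratic upper bound. These conditions allow sharp ridges through the minimizer, whereas (1) forbids them. On the positive side, intermediate rates are known for Hölder continuous gradients (Nesterov, 2015), which is a condition on every pair of points.

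In this paper, we replace the mean in the upper half of (1) by an $L^p$ norm. For gradients of convex functions, we show that the optimal dimension-free exponent of $\kappa$ is $p/(2p-1)$. The upper bound rests on smoothing by dilation about the unknown minimizer. The lower bound rests on a convex function that is nearly nonsmooth on a hyperplane and yet has bounded mean curvature along every ray from a given point.

Section 2 states the results and Section 3 illustrates them. The proofs are in Section 4, and Section 5 concludes.

## 2. An optimal stopping rule under ray-averaged curvature

Let $f=\nabla F$, where $F:\mathbb R^n\to\mathbb R$ is convex and $C^2$ and has a minimizer $x^*$. A measurement at $x$ returns $y=f(x)+\xi$. For a point $x$ and a unit vector $e$, define
$$h_{x,e}(t)=e^{\mathrm T}\nabla f(x^*+t(x-x^*))\,e\ \ge0,\qquad 0\le t\le1.$$
The direction $e$ is unrelated to the direction of the segment.

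**Assumption 1.** There are known $p\in[1,\infty]$ and $0<\mu\le L$ such that, for all $x$ and $e$,
$$\int_0^1h_{x,e}(t)\,dt\ge\mu,\qquad \|h_{x,e}\|_{L^p[0,1]}\le L.$$

For $p=1$, $\mu=\eta\zeta$ and $L=(2-\eta)\zeta$, this is exactly (1). For $p=\infty$, the second inequality says that $f$ is $L$-Lipschitz. We write
$$\kappa=\frac L\mu,\qquad\gamma=\frac1{2-1/p}=\frac p{2p-1}.$$

**Assumption 2.** The noise vectors are independent, with mean zero and covariance $\Sigma$.

We use the accelerated recursion of Nesterov (1983) and Lan (2012), with restarts as in Ghadimi and Lan (2013). An *epoch of length $N$* starts at a point $w_0=z_0$ and uses the step size $a=16/(\mu N^2)$. For $k=1,\dots,N$, it computes
$$\begin{aligned}u_k&=\tfrac{k-1}{k+1}w_{k-1}+\tfrac2{k+1}z_{k-1},& y_k&=f(u_k)+\xi_k,\\ w_k&=u_k-ay_k,& z_k&=z_{k-1}-\tfrac{ak}2y_k,\end{aligned} \tag{3}$$
and it returns $w_N$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$ and $\beta>0$. Starting from any $x_1$, run $S=\lceil\log_4(1/\alpha)\rceil$ successive epochs with lengths*
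$$N_j=\Big\lceil(64\kappa)^\gamma+2^{j-S}\,\frac{30\,\mathrm{Tr}\,\Sigma}{\beta\mu^2}\Big\rceil,\qquad j=1,\dots,S.$$
*Then the final point satisfies (2), and the number of measurements is at most*
$$65\,\kappa^\gamma\lceil\log_4(1/\alpha)\rceil+\frac{60\,\mathrm{Tr}\,\Sigma}{\beta\mu^2}.$$

This number is known in advance. It involves neither the dimension nor a Lipschitz constant of $f$.

For the converse, a *procedure with $T$ measurements* chooses each measurement point, and finally $\hat x$, as a measurable function of the earlier measurements and an independent random seed.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $p\in[1,\infty]$, $\kappa\ge C$, $0<\alpha\le1/8$, $\beta>0$ and $n\ge C\kappa^6\alpha^{-2}$. Let the noise satisfy Assumption 2 and be Gaussian, with any $\Sigma\succeq0$. Suppose that a procedure with $T$ measurements satisfies (2) for every $\mu$-strongly convex $F\in C^\infty$ that obeys Assumption 1. Then*
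$$T\ge c\Big(\kappa^\gamma\log\frac1\alpha+\frac{\mathrm{Tr}\,\Sigma}{\beta\mu^2}\Big).$$
*The first term remains necessary if each measurement returns the exact value and all derivatives of $F$.*

The case $p=1$ answers our first question.

**Corollary 5.** *Let $\eta$ be below an absolute constant, $\alpha\le1/8$, the dimension sufficiently large, and the noise as in Theorem 4. For gradients of convex $C^2$ functions satisfying (1), the least number of measurements that guarantees (2) is, up to absolute factors,*
$$\frac1\eta\log\frac1\alpha+\frac{\mathrm{Tr}\,\Sigma}{\beta\eta^2\zeta^2}.$$

Thus both powers of $\eta$ in the rule of Wada and Fujisaki are unavoidable, even for strongly convex minimization. Every $p>1$ lowers the first power. For $p=3/2$, $2$ and $\infty$, the exponent $\gamma$ is $3/4$, $2/3$ and $1/2$.

## 3. Examples

**Example 6 (robust regression).** Let $B$ be a nonzero matrix, let $\nu>0$, and put
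$$F(x)=\frac\mu2\|x\|^2+\sum_i\ell\big((Bx-d)_i\big),\qquad \ell(r)=\tfrac47(r^2+\nu^2)^{7/8}.$$
Then $0\le\ell''(r)\le|r|^{-1/4}$ and $\ell''(0)=\nu^{-1/4}$. The Lipschitz constant of $f$ therefore diverges as $\nu\to0$.

Suppose that every residual at $x^*$ has modulus at least $r_0>0$. For $|r|\ge r_0$ and any $s$, we have $\int_0^1|r+ts|^{-1/2}dt\le4r_0^{-1/2}$, as one sees by treating $|s|\le r_0/2$ and $|s|>r_0/2$ separately. By Minkowski's inequality, Assumption 1 holds with $p=2$ and $L=\mu+2\|B\|^2r_0^{-1/4}$. Theorem 3 gives a transient term of order $\kappa^{2/3}\log(1/\alpha)$, however small $\nu$ is.

**Example 7 (splitting a ridge).** This example motivates the lower bound. Classical hard functions are built from maxima such as $\max\{v_1,v_2\}$, with the minimizer on the ridge $v_1=v_2$. After smoothing at width $\delta$, a segment along the ridge has mean curvature of order $1/\delta$, so averaging gains nothing.

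Add a variable $s$ and consider
$$\max\Big\{v_1,\ v_2,\ \frac{v_1+v_2+|s|}2\Big\}.$$
On the plane $s=0$ the function is unchanged. Off this plane, the ridge splits into the two ridges $v_1-v_2=\pm|s|$. Rays from a point with $v_1=v_2$ and $s\ne0$ cross these ridges transversally. We will put the minimizer at such a point and keep the procedure near $s=0$. The main task is to split all ridges of a maximum of $N$ terms at a cost independent of $N$.

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 3

Take $x^*=0$ and $F(0)=0$. Since $f(x)=\int_0^1\nabla f(tx)x\,dt$, Assumption 1 gives $\|f(x)\|\le L\|x\|$ and $\langle f(x),x\rangle\ge\mu\|x\|^2$. Hence all iterates are square integrable, and $F(x)\ge\mu\|x\|^2/2$.

**Lemma 8.** *Let $0<\epsilon\le1$, $\bar t=1-\epsilon/2$ and $H=L\epsilon^{-1/p}/\bar t$. Define*
$$G(w)=\frac1{\epsilon\bar t}\int_{1-\epsilon}^1F(tw)\,dt,\qquad D(u)=\frac{\langle f(u),u\rangle-F(u)}{\bar t}\ge0.$$
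*Then $G(w)\ge\bar t\mu\|w\|^2/2$ and, for all $u$ and $w$,*
$$0\le G(w)-\langle f(u),w\rangle+D(u)\le H\|w-u\|^2+\epsilon D(u). \tag{4}$$

**Proof.** Jensen's inequality gives $G(w)\ge F(\bar tw)/\bar t$, which yields the first claim. Bounding $F(\bar tw)$ below by the tangent plane of $F$ at $u$ yields the left inequality in (4).

Let $R(w)$ be the middle expression in (4). Since $F(tu)\le tF(u)$, we have $G(u)\le F(u)$, and so $R(u)\le\epsilon D(u)/2$. Hölder's inequality gives
$$e^{\mathrm T}\nabla^2R(w)e=\frac1{\epsilon\bar t}\int_{1-\epsilon}^1t^2h_{w,e}(t)\,dt\le H.$$
As $R\ge0$, it follows that $\|\nabla R(u)\|^2\le2HR(u)$. Therefore
$$R(w)\le R(u)+\|\nabla R(u)\|\,\|w-u\|+\tfrac H2\|w-u\|^2\le2R(u)+H\|w-u\|^2.\qquad\square$$

Inequality (4) makes $f$ an inexact oracle for $G$, in the sense of Devolder, Glineur, and Nesterov (2014), with an error that depends on $u$. Such errors normally accumulate under acceleration. Here the error is proportional to the gap $D(u)$ between $G$ and its affine model at $x^*$, and that gap will absorb it.

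Consider an epoch of length $N\ge(64\kappa)^\gamma\ge8$, and take $\epsilon=2/(N+1)$. Then $\bar t=N/(N+1)$ and $H\le2LN^{1/p}$, so
$$Ha\le32\kappa N^{1/p-2}\le\tfrac12.$$
Put $B_k=k(k+1)/2$ and $g_k=f(u_k)$, so that $B_ku_k=B_{k-1}w_{k-1}+kz_{k-1}$. With $u=u_k$, apply the upper bound in (4) at $w_k$ and the lower bound at $w_{k-1}$. This gives
$$B_kG(w_k)\le B_{k-1}G(w_{k-1})+k\langle g_k,z_{k-1}\rangle-aB_k\langle g_k,y_k\rangle+\tfrac a2B_k\|y_k\|^2-(k-\epsilon B_k)D(u_k).$$
The last term can be dropped because $\epsilon B_k\le k$. Also, by (3),
$$\|z_k\|^2/a\le\|z_{k-1}\|^2/a-k\langle y_k,z_{k-1}\rangle+\tfrac a2B_k\|y_k\|^2.$$
Hence $V_k=B_kG(w_k)+\|z_k\|^2/a$ satisfies
$$V_k-V_{k-1}\le-k\langle\xi_k,z_{k-1}\rangle+aB_k\langle\xi_k,y_k\rangle.$$
The right side has mean $aB_k\mathrm{Tr}\,\Sigma$. We sum over $k$ and use $V_N\ge\mu N^2\|w_N\|^2/4$ to obtain
$$\mathsf E\|w_N\|^2\le\frac{\mathsf E\|w_0\|^2}4+\frac{32(N+1)(N+2)}{3\mu^2N^3}\mathrm{Tr}\,\Sigma\le\frac{\mathsf E\|w_0\|^2}4+\frac{15\,\mathrm{Tr}\,\Sigma}{\mu^2N}.$$
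After $S$ epochs, the mean square error is at most
$$4^{-S}\|x_1\|^2+\frac\beta2\sum_{j=1}^S2^{j-S}\le\alpha\|x_1\|^2+\beta.$$
Summing the $N_j$ gives the stated number of measurements. $\square$

### 4.2. A maximum with bounded mean curvature

Fix an integer $N\ge1$ and put $\delta=1/(100N)$. For $(v,\omega)\in\mathbb R^N\times\mathbb R$, define
$$W(v,\omega)=\max_{\emptyset\ne A\subseteq\{1,\dots,N\}}\Big\{\frac1{|A|}\sum_{i\in A}v_i+\Big(1-\frac1{|A|}\Big)\omega\Big\}.$$
This function is convex, $1$-Lipschitz and nondecreasing in $\omega$. For $\omega\le0$ it equals $\max_iv_i$.

Let $U\in[-\delta,\delta]^{N+1}$ have independent coordinates with an even $C^\infty$ density $\varphi$ whose Fisher information is at most $16/\delta^2$. Such a density is obtained by squaring a smooth compactly supported approximation of $\delta^{-1/2}\cos(\pi u/2\delta)$, for which the information is close to $\pi^2/\delta^2$. Put $\overline W(z)=\mathsf E\,W(z+U)$ and $o_i=2-i/N$, and define
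$$\psi(x)=\overline W\big(o_1-x_1,\dots,o_N-x_N,\ |x_{N+1}|-3\delta\big),\qquad b=(o_1+1,\dots,o_N+1,\tfrac12).$$
Smoothed maxima with staggered offsets are a standard source of lower bounds (Guzmán & Nemirovski, 2015). The additional pieces of $W$ serve to give part (iii) below.

**Lemma 9.** *The function $\psi$ has the following properties.*

*(i) It is convex, $C^\infty$ and $1$-Lipschitz, with $\nabla^2\psi\preceq400N\,I$ and $\psi(b)\le-1/2$.*

*(ii) If $|x_{N+1}|\le2\delta$, then $\psi(x)=\mathsf E\max_{i\le N}(o_i-x_i+U_i)$.*

*(iii) For every $x$, $\ \int_0^1\nabla^2\psi(b+t(x-b))\,dt\preceq82\,I$.*

**Proof.** Part (ii) holds because the last argument of $W$ is then nonpositive. It shows that $\psi$ is smooth across $x_{N+1}=0$. On either side of that hyperplane, $\psi$ is $\overline W$ composed with an isometry. Convexity follows from the monotonicity in $\omega$. For a unit vector $e$, integration by parts and the Cauchy–Schwarz inequality give
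$$e^{\mathrm T}\nabla^2\overline W(z)e=-\mathsf E\Big[\langle\nabla W(z+U),e\rangle\sum_ie_i\frac{\varphi'(U_i)}{\varphi(U_i)}\Big]\le\frac4\delta=400N.$$
Finally, $\psi(b)\le(-1+\delta)+(\tfrac12-2\delta)\le-\tfrac12$. This proves (i).

We prove (iii) in three steps.

*Step 1: the facets of $W$.* Let $\omega>0$ and $\lambda=W(v,\omega)-\omega$. Then $\sum_{i\in A}(v_i-\lambda)\le\omega$ for every $A$, with equality exactly when $A$ attains the maximum in $W$. Thus the maximizing sets are those with
$$\{i:v_i>\lambda\}\subseteq A\subseteq\{i:v_i\ge\lambda\},$$
and the set on the left is nonempty. The points at which two or more $v_i$ equal $\lambda$ lie in finitely many subspaces of codimension two. Consequently, each facet between linear pieces of $W$ in $\{\omega>0\}$ separates some $A$ from some $A\cup\{j\}$. With $m=|A|$, the gradient of the second piece minus that of the first is
$$\Delta=\frac{(m\mathbf 1_{\{j\}}-\mathbf 1_A,\ 1)}{m(m+1)},$$
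and the facet lies in $\Delta^\perp$. In this half-space, the distributional derivative $\partial_e^2W$ is the sum over the facets of $\langle\Delta,e\rangle^2/\|\Delta\|$ times surface measure.

*Step 2: splitting the segment.* Let $s(t)$ be the last coordinate of $b+t(x-b)$. Since $s(0)=1/2$, the set $\{t\in[0,1]:|s(t)|\le4\delta\}$ has length at most $8\delta/0.46\le18\delta$. By (i), it contributes at most $72I$ to the integral.

It remains to treat the intervals $I_\pm=\{t\in(0,1):\pm s(t)>4\delta\}$. On $I_\pm$, the argument of $\overline W$ has the form $z_0+td$, where
$$z_0=(-1,\dots,-1,\ \pm\tfrac12-3\delta).$$
The random segment $\{z_0+U+td:t\in I_\pm\}$ lies in $\{\omega>0\}$. For every facet,
$$m(m+1)\langle\Delta,z_0+U\rangle=\pm\tfrac12-3\delta+U_{N+1}+\sum_{i\in A}(U_j-U_i),$$
which is within $0.06$ of $\pm\frac12$. If the segment meets the facet at time $t\in(0,1)$, then $t\langle\Delta,d\rangle=-\langle\Delta,z_0+U\rangle$. Hence
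$$\mp\langle\Delta,d\rangle\ge\frac2{5m(m+1)}. \tag{5}$$
For a point $y$ on such a facet, the map $(y,t)\mapsto y-z_0-td$ has the nonzero Jacobian $|\langle\Delta,d\rangle|/\|\Delta\|$. Step 1 and this change of variables give
$$\int_{I_\pm}e^{\mathrm T}\nabla^2\overline W(z_0+td)e\,dt=\mathsf E\sum\frac{\langle\Delta,e\rangle^2}{|\langle\Delta,d\rangle|}, \tag{6}$$
where the sum runs over the facets met by the random segment.

*Step 3: orthogonality.* Almost surely, the segment avoids the subspaces of codimension two. By the sign in (5), every crossing on $I_+$ removes an element from the maximizing set, and every crossing on $I_-$ adds one. On each interval the sets are therefore nested, and each $m$ occurs at most once.

The corresponding unit vectors
$$\nu_m=\frac{m\mathbf 1_{\{j\}}-\mathbf 1_A}{\sqrt{m(m+1)}}$$
are orthogonal. Indeed, the entries of $\nu_m$ sum to zero, and $\nu_{m'}$ is constant on the support of $\nu_m$ when $m'>m$. Write $e=(e',e_{N+1})$. By (5), Bessel's inequality and $\sum_m1/(m(m+1))\le1$, the sum in (6) is at most
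$$\frac52\sum_m\Big(\langle\nu_m,e'\rangle+\frac{e_{N+1}}{\sqrt{m(m+1)}}\Big)^2\le5\big(\|e'\|^2+e_{N+1}^2\big)=5.$$
The three contributions add up to $72+5+5=82$. $\square$

### 4.3. Joining several scales

To obtain the factor $\log(1/\alpha)$, we join $S$ copies of $\psi$ so that they must be explored one after another.

Fix a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi'=1$ on $[2,\infty)$ and $\chi''\le2$. For $\theta>0$, define the soft maximum
$$M_\theta(a,a')=a+\theta\chi\big((a'-a)/\theta\big)\le\max\{a,a'\}.$$
It equals $a$ when $a'\le a+\theta$, and it equals $a'$ minus a constant when $a'\ge a+2\theta$. Adding a number to both arguments adds that number to $M_\theta$. For smooth convex $\Phi$ and $\phi$, the gradient of $M_\theta(\Phi,\phi)$ is a convex combination of their gradients, and
$$0\preceq\nabla^2M_\theta(\Phi,\phi)\preceq\nabla^2\Phi+\nabla^2\phi+\frac2\theta(\nabla\phi-\nabla\Phi)(\nabla\phi-\nabla\Phi)^{\mathrm T}. \tag{7}$$

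Let $n_0=S(N+1)$, and write $x=(x^1,\dots,x^S)\in\mathbb R^{n_0}$ in blocks of length $N+1$. Put $r_j=2^{-j}$ and $x^\circ=(r_1b,\dots,r_Sb)$. Define
$$\phi_j(x)=100Nr_j^2\,\psi(x^j/r_j)+\sum_{l\ge j}r_l\langle b,x^l\rangle,$$
$$\Phi_{S+1}=0,\qquad\Phi_j=M_{Nr_j^2}(\Phi_{j+1},\phi_j),\qquad P(x)=\Phi_1(x)-\Phi_1(0)-\langle x^\circ,x\rangle.$$
For $k=(j-1)N+i$ with $1\le i\le N$ and $1\le j\le S$, let $\pi(k)=(j-1)(N+1)+i$ be the position of the coordinate $x^j_i$. Let $\Pi_k$ be the projection that sets all coordinates after $\pi(k)$ to zero. Finally, put $K=108N$ and $\delta_0=\delta r_S$.

**Lemma 10.** *The function $P$ has the following properties.*

*(i) It is convex, $C^\infty$ and $K$-Lipschitz, with $P(0)=0$ and $\nabla P(x^\circ)=-x^\circ$.*

*(ii) For an absolute constant $C_0$, we have $\nabla^2P\preceq C_0N^2I$, and the mean of $\nabla^2P$ on every segment from $x^\circ$ is at most $C_0N\,I$.*

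*(iii) If $|x_l|<\delta_0$ for all $l\ge\pi(k)$, then $P(x)=P(\Pi_kx)$.*

**Proof.** We use $\|b\|^2\le10N$ and $\|b\|\le\|b\|_1\le4N$.

(i) Block $l$ of $\nabla\phi_j$ vanishes for $l<j$, and it has norm at most $104Nr_l$ for $l\ge j$. The same holds for $\nabla\Phi_j$, which is a convex combination of $0,\nabla\phi_j,\dots,\nabla\phi_S$. This gives the Lipschitz bound. Convexity follows from (7). Next,
$$\phi_j(x^\circ)\le r_j^2\big(-50N+\tfrac{40}3N\big)<0.$$
Hence all $\Phi_j$ vanish near $x^\circ$, and $\nabla P(x^\circ)=-x^\circ$.

(ii) Apply (7) repeatedly. For a unit vector $e$ with blocks $e^l$, the rank-one terms contribute at most
$$\sum_j\frac2{Nr_j^2}\Big(208N\sum_{l\ge j}r_l\|e^l\|\Big)^2=2\cdot208^2N\sum_j\Big(\sum_{l\ge j}2^{j-l}\|e^l\|\Big)^2\le8\cdot208^2N,$$
by Young's convolution inequality. The remaining term $\sum_j\nabla^2\phi_j$ is block diagonal, with blocks $100N\nabla^2\psi(x^j/r_j)$. The map $x\mapsto x^j/r_j$ sends segments from $x^\circ$ to segments from $b$, so Lemma 9 gives both bounds.

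(iii) Let $k=(j-1)N+i$ and $u=x^j/r_j$, so that $|u_l|\le\delta$ for $l\ge i$. Consecutive offsets differ by $100\delta$. Hence no index $l>i$ attains the maximum in Lemma 9(ii), and $\psi(u)$ is unchanged when $x$ is replaced by $\Pi_kx$. It follows that
$$\phi_l(x)-\phi_l(\Pi_kx)=\langle x^\circ,x-\Pi_kx\rangle\qquad(l\le j). \tag{8}$$

By Lemma 9(ii) and Jensen's inequality, $\psi(u)\ge o_l-u_l$ for all $l\le N$. Thus $\psi(u)\ge0.99$, and every coordinate of $u$ is at least $-\psi(u)$. In particular, $\langle b,u\rangle\ge-4N\psi(u)$. For the blocks $l>j$, we have $\psi(x^l/r_l)\le2$ and $|r_l\langle b,x^l\rangle|\le0.04r_l^2$. These bounds give
$$\phi_j(x)\ge95Nr_j^2,\qquad\Phi_{j+1}(x)\le\max\{0,\phi_{j+1}(x),\dots,\phi_S(x)\}\le51Nr_j^2.$$
The same estimates hold at $\Pi_kx$. At both points, therefore, $\Phi_j$ equals $\phi_j$ minus the same constant, so (8) holds with $\Phi_j$ in place of $\phi_l$. The translation property of $M_\theta$ passes this identity to $\Phi_{j-1},\dots,\Phi_1$, which proves (iii). $\square$

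### 4.4. Proof of Theorem 4

We may take $x_1=0$. Set
$$C_1=C_0+2,\qquad N=\lfloor(\kappa/C_1)^\gamma\rfloor,\qquad S=\lfloor\log_4(2/\alpha)\rfloor.$$
For $\kappa\ge C_1$ and $\alpha\le1/8$, we have $N\ge1$ and $S\ge2$. We hide the coordinates of $P$ by a random rotation, as in Woodworth and Srebro (2016) and Carmon, Duchi, Hinder, and Sidford (2020).

*The hard functions.* For an $n\times n_0$ matrix $Q$ with $\|Q\|\le1$, define
$$F_Q(x)=\tfrac12\|x\|^2+M_{24K^2}\big(P(Q^{\mathrm T}x),\ 2K\|x\|\big).$$
The second argument of the soft maximum exceeds the first by an amount between $K\|x\|$ and $3K\|x\|$. Hence the soft maximum equals $P(Q^{\mathrm T}x)$ for $\|x\|\le8K$, and it does not depend on $Q$ for $\|x\|\ge48K$. In particular, $F_Q$ is $C^\infty$. Applying (7) where $\|x\|\ge8K$, we obtain everywhere
$$I\preceq\nabla^2F_Q(x)\preceq2I+Q\nabla^2P(Q^{\mathrm T}x)Q^{\mathrm T}.$$

If $Q$ has orthonormal columns, the minimizer of $F_Q$ is $Qx^\circ$. By Lemma 10(ii), every $h=h_{x,e}$ satisfies $1\le h\le C_1N^2$ and $\int_0^1h\le C_1N$. Therefore
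$$\|h\|_{L^p}\le(C_1N)^{1/p}(C_1N^2)^{1-1/p}=C_1N^{2-1/p}\le\kappa.$$
For every $\Lambda>0$, the function $\mu\Lambda^2F_Q(\cdot/\Lambda)$ thus belongs to the class in the theorem. We measure lengths in units of $\Lambda$, which replaces $\beta$ by $\beta/\Lambda^2$. We choose $\Lambda$ so that $\beta/\Lambda^2<\frac12\,4^{-S}\|x^\circ\|^2$.

*The transient term.* Suppose that $T\le(S-1)N$. Draw $Q=[q_1,\dots,q_{n_0}]$ uniformly among matrices with orthonormal columns. Include the noise in the seed, and regard the output as point number $T+1$.

Consider a simulated run in which measurement $k$ is answered using $F_{Q\Pi_k}$. Its $k$th point $\tilde x_k$ depends only on the seed and on the columns before position $\pi(k)$. Given these, each $q_l$ with $l\ge\pi(k)$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$. Chebyshev's inequality gives
$$\Pr\big(\|\tilde x_k\|\le48K,\ |\langle q_l,\tilde x_k\rangle|\ge\delta_0\big)\le\frac{(48K)^2}{\delta_0^2(n-n_0)}.$$
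There are at most $n_0^2$ such pairs $(k,l)$. Moreover, $n_0^2K^2/\delta_0^2=O(S^24^SN^6)=O(\kappa^6\alpha^{-2})$. If $C$ is large enough, then with probability at least $0.9$ none of these events occurs.

In that case, $F_Q$ and $F_{Q\Pi_k}$ agree in a neighborhood of $\tilde x_k$ for every $k$. This follows from Lemma 10(iii) when $\|\tilde x_k\|\le48K$, and from the independence of $Q$ otherwise. By induction, the real run coincides with the simulated run, even if values and all derivatives are returned.

The output then either has norm above $48K$, or has all coordinates of the last block of $Q^{\mathrm T}\hat x$ smaller than $\delta_0$ in modulus. In both cases $\|\hat x-Qx^\circ\|\ge0.98\,r_S\|b\|$. Since $\|x^\circ\|^2\le\|b\|^2/3$ and $\alpha\le2\cdot4^{-S}$,
$$\mathsf E\|\hat x-Qx^\circ\|^2\ge\tfrac52\,4^{-S}\|x^\circ\|^2>\alpha\|x^\circ\|^2+\beta/\Lambda^2.$$
Hence (2) fails for some $Q$. We conclude that $T>(S-1)N$, which is at least an absolute constant times $\kappa^\gamma\log(1/\alpha)$.

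*The noise term.* This part is the classical Gaussian argument. Let $F(x)=\frac\mu2\|x-x^*\|^2$, and draw $x^*$ from $\mathcal N(0,\Sigma/(\mu^2T))$. A measurement at any point is equivalent to observing $x^*-\xi/\mu$, so the Bayes risk is $\mathrm{Tr}\,\Sigma/(2\mu^2T)$. Averaging (2) over $x^*$ gives
$$T\ge\big(\tfrac12-\alpha\big)\frac{\mathrm{Tr}\,\Sigma}{\beta\mu^2}.$$
The two lower bounds together prove the theorem. $\square$

## 5. Concluding remarks

For gradients of convex functions in high dimension, an $L^p$ bound on the curvature along rays gives an optimal transient term of order $\kappa^{p/(2p-1)}\log(1/\alpha)$, when $\kappa$ is large and $\alpha\le1/8$. The condition of Wada and Fujisaki lies at the endpoint where acceleration disappears. One recursion and one family of hard functions serve for all $p$, which enters only through the choice of $N$.

We have not optimized the constants or the dimension in Theorem 4. Convexity is used essentially in Lemma 8, and we make no claim of acceleration without it.
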